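# Following the Worst Parent: A Short Convergence Proof for DAve-RPG

Claude

*Autonomous unpublished manuscript*

## Abstract

DAve-RPG is an asynchronous proximal-gradient method in which each machine may repeat its local step any number of times before communicating. Mishchenko, Iutzeler, Malick and Amini proved that, on strongly convex problems, it converges linearly along a sequence of epochs, whatever the delays. We give a simpler proof of this theorem, with the same stepsizes, rate and constant. Each local iterate is computed from an average of earlier ones. We repeatedly step back to the least accurate member of that average until we reach an initial point. Every step contributes one contraction factor and goes back at most one epoch, and the theorem follows.

## 1. Introduction

**Distributed learning set-up.** Let $n$ examples, with smooth losses $\ell_j$, be partitioned into nonempty sets $\mathcal S_1,\dots,\mathcal S_M$ held by $M$ machines. With a convex regularizer $r$, the training problem is

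$$
\min_{x\in\mathbb R^d}\ \sum_{i=1}^M \pi_i f_i(x)+r(x),
\qquad \pi_i=\frac{|\mathcal S_i|}{n},
\quad f_i=\frac1{|\mathcal S_i|}\sum_{j\in\mathcal S_i}\ell_j. \tag{1}
$$

Mishchenko et al. (2018) introduced DAve-RPG to solve (1) without synchronizing the machines. Their main result, Theorem 1, guarantees per epoch the rate that the ordinary proximal-gradient method has per iteration.

**Contributions.** We prove that theorem in full, for arbitrary delays, data proportions and numbers of local repetitions. Earlier proofs push an error bound on the whole system forward in time. Ours follows a single chain of iterates backward and counts its links. It needs no Lyapunov function, invariant set or delay variables, and no separate analysis of the inner loop. The only outside results used are textbook properties of gradients and proximal operators.

**Outline of the paper.** Section 2 discusses earlier proofs and the ideas we borrow. Section 3 recalls the algorithm. Section 4 proves the theorem and then refines the rate for repeated local steps.

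## 2. Related work

**Analyses of DAve-RPG.** The proof of Mishchenko et al. (2018) tracks the larger of two squared errors: that of the master's average, and that of a renormalized average omitting the updating machine. It has three stages:

1. a lemma that bounds the output of the inner loop by this quantity;
2. an induction over the times within an epoch;
3. an induction over the epochs.

The journal version (Mishchenko et al., 2020, Lemma 3.1 and Theorem 3.2) allows local stepsizes and follows the same plan, proving the lemma by an induction over the repetitions. Grishchenko et al. (2018) quote the result from there. We take from these papers the epochs, the shifted solutions $x_i^\star$, and the identities (3) and (4) below. Our chain replaces the auxiliary quantity and all three stages.

**Asynchronous iterations.** The underlying reason for convergence is contraction in a maximum norm, a classical idea (Chazan & Miranker, 1969; Miellou, 1975; Baudet, 1978). It is usually exploited through nested boxes (Bertsekas, 1983; Bertsekas & Tsitsiklis, 1989). Feyzmahdavian & Johansson (2021) and Wu et al. (2023) give recent rate estimates in such norms. Written out for DAve-RPG, the box argument has the same three stages: a whole inner loop contracts, each box is invariant, and each epoch leads into the next box.

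El Baz (2022) identifies epochs as a case of the older macro-iterations. He states a related bound for separable smooth terms, which he deduces from earlier general theorems.

Two further ideas have precedents. Inner iterates are treated like transmitted ones in the theory of flexible communication (El Baz et al., 2005). Tracing one critical chain backward is familiar from delay-sequence arguments in packet routing (Upfal, 1984), and asynchronous linear iterations have been analyzed by summing over walks (Ozdaglar et al., 2014). Our contribution is the direct proof that these ideas give for DAve-RPG.

## 3. DAve-RPG: rounds and epochs

### 3.1. Communication scheme

A master holds a vector $\overline x$, initially $\overline x^0$, and each of the $M$ workers (the slaves of the original paper) operates in *rounds*. In a round, the worker receives $\overline x$, computes an adjustment $\Delta$, and sends it to the master. The arrival of the $k$-th adjustment is the *update* at time $k$. The master then sets $\overline x^k=\overline x^{k-1}+\Delta$ and returns $\overline x^k$ to the sender, whose next round is said to *start at time $k$*. All first rounds start at time $0$.

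**Notion of epoch.** Set $k_0=0$ and

$$
k_{m+1}=\min\{k:\ \text{every worker has at least two updates in }[k_m,k]\}.
$$

Everything below holds whether or not time $0$ is counted as an update, since every worker starts a round at that time.

### 3.2. Optimization scheme

Fix a stepsize $\gamma>0$ and let $\operatorname{prox}_{\gamma r}(u)=\arg\min_z\{r(z)+\frac1{2\gamma}\|z-u\|^2\}$. Worker $i$ keeps a variable $x$ from one round to the next, with initial value $x_i^0=\overline x^0$. In a round starting at time $s$, it sets $\Delta=0$, chooses any integer $p\ge1$, and repeats $p$ times

$$
\begin{aligned}
z&\leftarrow\operatorname{prox}_{\gamma r}(\overline x^s+\Delta),\\
x^+&\leftarrow z-\gamma\nabla f_i(z),\\
\Delta&\leftarrow\Delta+\pi_i(x^+-x),\\
x&\leftarrow x^+.
\end{aligned}\tag{2}
$$

The output of the algorithm at time $k$ is $\hat x^k=\operatorname{prox}_{\gamma r}(\overline x^k)$.

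### 3.3. Consequences of the definitions

Let $x_i^k$ be the final value of $x$ in the last round that worker $i$ has delivered by time $k$, or $x_i^0$ if there is none. The increments in (2) telescope to $\Delta=\pi_i(x-x_i^s)$. An update therefore exchanges the sender's old value for its new one in the master's average, so that

$$
\overline x^k=\sum_{j=1}^M\pi_jx_j^k. \tag{3}
$$

For the same reason, the input of every repetition in (2) is also an average:

$$
\overline x^s+\Delta=\pi_i\,x+\sum_{j\ne i}\pi_jx_j^s. \tag{4}
$$

We use the epochs only through the following fact.

> **(E)** If $m\ge1$ and $s\ge k_m$, then each $x_j^s$ was computed in a round starting no earlier than $k_{m-1}$.

Indeed, worker $j$ has two updates in $[k_{m-1},s]$, and $x_j^s$ was computed between its last two updates in that interval.

## 4. Convergence analysis

**Assumption 1.** *Each $\ell_j$, and hence each $f_i$, is $\mu$-strongly convex with an $L$-Lipschitz gradient, where $0<\mu\le L$. The function $r$ is convex, proper and lower semicontinuous.*

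Lower semicontinuity is implicit in the original paper and explicit in its journal version. It ensures that the proximal operator and the minimizer $x^\star$ of (1) exist. Throughout, we take $\gamma\in(0,\frac2{\mu+L}]$ and write

$$
\theta=1-\gamma\mu\in[0,1),\qquad
x_i^\star=x^\star-\gamma\nabla f_i(x^\star),\qquad
\overline x^\star=\sum_{i=1}^M\pi_ix_i^\star .
$$

### 4.1. General convergence under strong convexity

We first recall the two standard estimates behind the ordinary proximal-gradient method. They do not involve asynchrony, and the earlier proofs use them too.

**Lemma 1.** *Under Assumption 1, for all $u,z\in\mathbb R^d$ and all $i$,*

$$
\|\operatorname{prox}_{\gamma r}(u)-x^\star\|\le\|u-\overline x^\star\|,
\qquad
\|z-\gamma\nabla f_i(z)-x_i^\star\|\le\theta\,\|z-x^\star\|.
$$

*Proof.* Optimality of $x^\star$ reads $\overline x^\star-x^\star\in\gamma\,\partial r(x^\star)$, that is, $x^\star=\operatorname{prox}_{\gamma r}(\overline x^\star)$. The first estimate follows because proximal operators are $1$-Lipschitz (Moreau, 1965).

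For the second, let $h=f_i-\frac\mu2\|\cdot\|^2$, $a=z-x^\star$ and $b=\nabla h(z)-\nabla h(x^\star)$. The function $h$ is convex and $(L-\mu)$-smooth, so $\langle a,b\rangle\ge0$ and $\|b\|^2\le(L-\mu)\langle a,b\rangle$ (Nesterov, 2004, Theorem 2.1.5). The stepsize condition is $\gamma(L-\mu)\le2\theta$. Hence the vector $z-\gamma\nabla f_i(z)-x_i^\star=\theta a-\gamma b$ satisfies

$$
\|\theta a-\gamma b\|^2=\theta^2\|a\|^2-\gamma\big(2\theta\langle a,b\rangle-\gamma\|b\|^2\big)\le\theta^2\|a\|^2.\qquad\square
$$

**Theorem 1** (Mishchenko et al., 2018). *Under Assumption 1, let $\gamma\in(0,\frac2{\mu+L}]$. For any delays and any numbers of repetitions, and for all $k\ge k_m$,*

$$
\|\hat x^k-x^\star\|^2\le(1-\gamma\mu)^{2m}\max_i\|x_i^0-x_i^\star\|^2 .
$$

*Proof.* The *points* of worker $i$ are its initial value $x_i^0$ and all the vectors $x^+$ that it computes, each computation counting as a new point. The *error* of such a point $y$ is $e(y)=\|y-x_i^\star\|$.

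A computed point $x^+$ comes from the average (4) of $M$ earlier points, one per worker. Choose one of them with the largest error and call it the *worst parent* of $x^+$. By Lemma 1 and the triangle inequality,

$$
e(x^+)\le\theta\,\|\overline x^s+\Delta-\overline x^\star\|\le\theta\,e(\text{worst parent of }x^+). \tag{5}
$$

Let $y_0$ have the largest error among $x_1^k,\dots,x_M^k$. Let $y_1$ be its worst parent, $y_2$ the worst parent of $y_1$, and so on. Only finitely many points precede $y_0$, so the chain ends at an initial value $y_N$. By Lemma 1, (3) and (5),

$$
\|\hat x^k-x^\star\|\le\|\overline x^k-\overline x^\star\|\le e(y_0)\le\theta^Ne(y_N)\le\theta^N\max_i\|x_i^0-x_i^\star\|.
$$

It remains to see that $N\ge m$, and we may assume $m\ge1$. If a point is computed in a round starting at time $s$, its worst parent either is computed in that same round or is one of the $x_j^s$. So by (E), each link goes back at most one epoch: $y_0,y_1,\dots,y_{m-1}$ are computed in rounds starting no earlier than $k_{m-1},k_{m-2},\dots,k_0$, respectively. None of them is an initial value, so $N\ge m$. $\square$

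The number $p$ never enters the proof. A link inside a round contributes a factor $\theta$ like any other, and leaves the starting time unchanged.

**Local stepsizes.** The same proof gives Theorem 3.2 of Mishchenko et al. (2020). There the objective is $\frac1M\sum_if_i+r$, each $f_i$ has its own constants $\mu_i,L_i$, and worker $i$ takes gradient steps of size $\gamma_i\in(0,\frac2{\mu_i+L_i}]$. The weights and the proximal parameter are fixed by $\pi_i\gamma_i=\gamma/M$ and $\sum_i\pi_i=1$. With $x_i^\star=x^\star-\gamma_i\nabla f_i(x^\star)$, we still have $\overline x^\star-x^\star\in\gamma\,\partial r(x^\star)$. Lemma 1 thus holds with $\theta=1-\min_i\gamma_i\mu_i$, and the chain argument is unchanged.

### 4.2. Improved rate for multiple inner iterations

If each link of the chain spans a whole round, the argument also measures the benefit of repetitions. Let $\pi_{\min}=\min_i\pi_i$ and

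$$
\theta_q=1-\gamma\mu\sum_{t=0}^{q-1}(\theta\pi_{\min})^t .
$$

Then $\theta_0=1$ and $\theta_q=\theta\,\big(1-\pi_{\min}(1-\theta_{q-1})\big)$. The sequence is nonnegative and nonincreasing, with $\theta_1=\theta$.

**Theorem 2** (Mishchenko et al., 2018; 2020). *In the setting of Theorem 1, suppose that $p\ge p_0\ge1$ in every round. Then for all $k\ge k_m$,*

$$
\|\hat x^k-x^\star\|^2\le\theta_{p_0}^{2m}\max_i\|x_i^0-x_i^\star\|^2 .
$$

*Proof.* Take a round of worker $i$ starting at time $s$, and let $B=\max_je(x_j^s)$. Initially $e(x)\le\theta_0B$. If $e(x)\le\theta_{q-1}B$ before the $q$-th repetition, then Lemma 1 and (4) give

$$
e(x^+)\le\theta\,(\pi_i\theta_{q-1}+1-\pi_i)\,B\le\theta_qB .
$$

The last point of the round therefore has error at most $\theta_{p_0}B$. Redefine its worst parent as a point $x_j^s$ of error $B$, and run the proof of Theorem 1 with $\theta_{p_0}$ in place of $\theta$. $\square$

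This is the uniform rate of Corollary 3.3 in the journal version. For evenly split data, $\theta_{p_0}^2$ equals the factor $\eta(p_0)$ in Theorem 2 of the conference paper. That secondary statement has $1/M$ in place of $\pi_{\min}$ for uneven splits as well, which we do not claim.

## 5. Conclusion

The linear convergence of DAve-RPG follows from two facts. Every computed point improves on its worst parent by the factor $1-\gamma\mu$, and after $m$ epochs the chain of worst parents has at least $m$ links. The first fact is the usual proximal-gradient estimate, and the second is read off from the definition of an epoch.
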